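# Optimal Approximation of Linear-Sleeve Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $d$-dimensional subspace $L\subset\mathbb R^N$ from $n$ point queries of $f(x)=g(\operatorname{dist}(x,L)^2)$, where the increasing profile $g$ is also unknown. Let $D=d(N-d)$. For $g\in C^s$, $s>1$, with derivative bounded away from zero, we determine the optimal deterministic error under small bounded noise, up to absolute constants and for all $n\ge C_sD$. With exact values, $D+3$ queries give arbitrary accuracy for every $L$, whereas $D+1$ queries do not, even with randomization. Without any smoothness of $g$, the optimal deterministic error is $n^{-(1+o(1))n/D}$ as $n/D\to\infty$. These results strengthen both main theorems of Keiper on linear-sleeve functions.

## 1 Introduction

Many quantities in learning and simulation depend on a large number $N$ of parameters and are accessible only through costly evaluations. Smoothness alone helps little here: $n$ values determine a function of smoothness $s$ only up to an error of order $n^{-s/N}$. To escape this curse of dimensionality one assumes additional structure, and then asks how many queries are needed to uncover it.

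### 1.1 Ridge Functions

The best studied structure is that of a ridge function $f(x)=g(Ax)$, where $A$ has few rows. For a single row, recovery from point queries was analyzed by Cohen, Daubechies, DeVore, Kerkyacharian and Picard [7] and by Kolleck and Vybíral [12]. Several rows were treated by Fornasier, Schnass and Vybíral [8] through compressed sensing, and by Tyagi and Cevher [19] through low-rank matrix recovery. Mayer, Ullrich and Vybíral [15] showed that the curse persists for general profiles and disappears when $|g'(0)|$ is bounded from below.

### 1.2 Sleeve Functions

Keiper [11] proposed a model with curved level sets.

**Definition 1.1.** Let $L\subset\mathbb R^N$ be a $d$-dimensional subspace. The *linear-sleeve function* with profile $g:[0,1]\to\mathbb R$ is $f(x)=g(\operatorname{dist}(x,L)^2)$.

The main task is to find the orthogonal projection $P$ onto $L^\perp$. For $g\in C^s$, $1<s\le2$, with $g'$ bounded below by a positive constant, Keiper proves two almost sure bounds in the Hilbert–Schmidt norm [11, Theorems 3.2 and 4.1]. The algorithm ATPE uses $(N-d)(N+1)$ exact values and a step size $h$. For $s=2$ its error is $\lesssim(1+\tilde C)^{N-d}\sqrt{N-d}\,h$. The algorithm OGM uses $M+O(N^2)$ exact values and has error $\lesssim M^{-s/2}$. Beinert [3] later studied sleeves around curves. We know of no sharper results, and no lower bounds, for linear sleeves.

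Two neighboring lines of work are relevant. A generic point of an $m$-dimensional variety is determined by $m+1$ generic linear measurements, and every point by $2m+1$ [5, 16]. These results do not involve an unknown profile. Adaptive one-bit measurements give errors that decay exponentially in their number [1, 9]. In particular, Kumar and Dasgupta [14] learn a well-conditioned quadratic form up to scale, with error $\varepsilon$, from $O(N^2\log(N/\varepsilon))$ comparisons.

### 1.3 Our Contribution

Put $D=d(N-d)$ and $r=\min\{d,N-d\}$. All our algorithms are deterministic and work for every $L$.

- *Optimal Error Bounds.* Consider Keiper's class of profiles, and allow an error of at most $\delta$ in each value, where $\delta$ is polynomially small in $N$. For every $n\ge C_sD$, the optimal error has the exact order
$$\delta\sqrt{r+\frac{D}{\log(8n/D)}}$$
(Theorem 3.1). For $s=2$, already $8D+4$ queries give the error $50\sqrt D\,\delta$. Thus no exponential constant appears, and for fixed $d$ the number of queries is linear rather than quadratic in $N$.
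- *Minimal Number of Queries.* With exact values, $D+3$ queries give arbitrary accuracy. No randomized adaptive algorithm achieves this with $D+1$ queries (Theorem 4.1).
- *Profiles without Smoothness.* If $g$ is merely strictly increasing, the optimal error is $n^{-(1+o(1))n/D}$ as $n/D\to\infty$, uniformly in $N$ and $d$ (Theorem 5.1). This replaces the polynomial rate of OGM by a superexponential one, under a weaker hypothesis.

The lower bounds in the first and third items concern deterministic algorithms. The second item leaves a gap of one query, which we close only for $d=N-1$.

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in turn.

## 2 Preliminaries

The dimension $1\le d\le N-1$ is known. We set $k=N-d$ and $K=50\sqrt D$, and note that $rN\le2D$ and $K\le25N$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. Let $\mathcal P$ be the set of orthogonal projections of rank $k$, a manifold of dimension $D$. With $q(x)=x^TPx$ we have $f=g\circ q$.

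For $1<s\le2$ and $H\ge2$, let $\mathcal G(s,H)$ consist of all $g\in C^1[0,1]$ with
$$1\le g'\le H,\qquad |g'(t)-g'(t')|\le H|t-t'|^{s-1}.$$
Up to normalization, these are the profiles of [11].

An algorithm adaptively chooses at most $n$ points $x$ of the closed unit ball $B$. It receives answers $F(x)$ with $|F(x)-f(x)|\le\delta$ and returns some $\hat P\in\mathcal P$. The perturbations are arbitrary, and $s,H,\delta$ are known. Let $e(n,\delta)$ be the infimum, over deterministic algorithms, of the worst-case error $\|\hat P-P\|$ for $P\in\mathcal P$ and $g\in\mathcal G(s,H)$.

We use the following coordinates around $R\in\mathcal P$. Let the columns of $U\in\mathbb R^{N\times k}$ and $V\in\mathbb R^{N\times d}$ be orthonormal bases of the range and the kernel of $R$. Put
$$Z_P=U^TPV,\qquad S(Z)=R+UZV^T+VZ^TU^T.$$

**Lemma 2.1.** *Let $P,P',R\in\mathcal P$.*

*(a) We have $\|P-S(Z_P)\|\le\|P-R\|^2$ and $\sqrt2\|Z_P-Z_{P'}\|\le\|P-P'\|$.*

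*(b) Every $Z$ with $\|Z\|\le1/2$ equals $Z_Q$ for some $Q\in\mathcal P$ with $\|Q-R\|\le2\|Z\|$.*

*(c) If $R'\in\mathcal P$ is nearest to $S(\hat Z)$, then $\|R'-P\|\le2\sqrt2\|\hat Z-Z_P\|+2\|P-R\|^2$.*

*Proof.* (a) Let $E=P-R$. The matrix $P-S(Z_P)$ consists of the diagonal blocks $RER=-RE^2R$ and $(I-R)E(I-R)=(I-R)E^2(I-R)$. Its norm is therefore at most $\|E^2\|\le\|E\|^2$. The second claim follows by keeping only the off-diagonal blocks of $P-P'$.

(b) Take a singular value decomposition $Z=\sum\sigma_ia_ib_i^T$ and angles $\theta_i\in[0,\pi/4]$ with $\sin\theta_i\cos\theta_i=\sigma_i$. In the range of $R$, replace $Ua_i$ by $\cos\theta_i\,Ua_i+\sin\theta_i\,Vb_i$. The resulting projection $Q$ has $Z_Q=Z$ and $\|Q-R\|^2=2\sum\sin^2\theta_i\le4\|Z\|^2$.

(c) Use $\|R'-P\|\le2\|S(\hat Z)-P\|$ and (a). ∎

The matrix $R'$ is the projection onto $k$ leading eigenvectors of $S(\hat Z)$. We call it the *update of $R$ by $\hat Z$*.

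## 3 An Adaptive Algorithm with Optimal Error

The usual bound $h^{s-1}+\delta/h$ for a divided difference is at best of order $\delta^{1-1/s}$. We therefore use small steps only to obtain a first estimate. This estimate is then corrected by queries that lie far apart, but almost on one level set of $f$.

### 3.1 The Algorithm

The first estimate comes from orthogonalizing gradients, as in ATPE. We work with whichever of $P$ and $I-P$ has the smaller rank, and we select the base points as in pivoted Cholesky factorization.

> **Algorithm 1: Deflation.** *Data:* access to an approximation $A$ of a positive multiple of $q$.
>
> 1. Put $\tilde q=kA/\sum_iA(e_i)$. Let $\phi=\tilde q$ if $k\le d$, and $\phi(x)=\|x\|^2-\tilde q(x)$ otherwise. Set $W=0$.
> 2. Repeat $r$ times. Choose $i$ maximizing $\phi(e_i)-W_{ii}$ and put $x=(I-W)e_i$. Compute
> $$b_j=2\phi\big((x+e_j)/2\big)-\tfrac12\phi(x)-\tfrac12\phi(e_j),\qquad j=1,\dots,N.$$
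> With $y=(I-W)b$, replace $W$ by $W+yy^T/\|y\|^2$.
> 3. Return $W$ if $k\le d$, and $I-W$ otherwise.

Now suppose that $R\in\mathcal P$ and a bound $\varepsilon\ge\|P-R\|$ are given. Fix a unit vector $u_1$ in the range of $R$. For unit vectors $u$ in the range and $v$ in the kernel of $R$, we estimate $u^TPv$ by
$$\hat z(u,v)=\varepsilon\,\frac{F\big((u+v)/\sqrt2\big)-F\big(u_1/\sqrt2\big)}{F\big(\sqrt{1/2+\varepsilon}\;u_1\big)-F\big(u_1/\sqrt2\big)}.\tag{3.1}$$
A *plain correction* estimates all entries of $Z_P$ by (3.1) and updates $R$. It costs $D+2$ queries.

A *block correction* of length $\ell$ is defined as follows for $k\ge d$; for $k<d$, exchange the roles of $U$ and $V$ in the partition. Split the columns of $U$ into $\lceil k/\ell\rceil$ groups of size at most $\ell$. In the unit sphere of the span $X$ of each group, take a $1/2$-net with at most $5^\ell$ points. For each column $v$ of $V$, choose $w\in X$ minimizing the maximum of $|\langle u,w\rangle-\hat z(u,v)|$ over $u$ in the net. The coordinates of these vectors $w$ form the matrix $\hat Z$ by which $R$ is updated. This costs at most $5^\ell D+2$ queries.

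> **Algorithm 2: ADC – Approximation by Deflation and Correction.**
>
> 1. With $h=\delta^{1/(2s)}$, apply Algorithm 1 to $A(x)=F(hx)-F(0)$ to obtain $R_0$. Put $\varepsilon_0=48HN^3\delta^{1-1/s}$.
> 2. Let $T=\lceil\log_s(2s/(s-1))\rceil$. For $j=0,\dots,T-1$, obtain $R_{j+1}$ from $(R_j,\varepsilon_j)$ by a plain correction, and put $\varepsilon_{j+1}=K\max\{5H\varepsilon_j^s,\delta\}$.
> 3. Return the block correction of $(R_T,\varepsilon_T)$ of length $\ell=\lfloor\log_5(n/(2D))\rfloor$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ and a constant $C_s$, depending only on $s$, such that for $n\ge C_sD$ and $0<\delta\le(HN)^{-C_s}$,*
$$c\,\delta\sqrt{r+\frac{D}{\log(8n/D)}}\;\le\; e(n,\delta)\;\le\; C\,\delta\sqrt{r+\frac{D}{\log(8n/D)}}.$$
*The upper bound is attained by ADC. For $s=2$, its first two steps use at most $8D+4$ queries and give $\|R_T-P\|\le50\sqrt D\,\delta$. The lower bound holds even for the known profile $g(t)=t$.*

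Once $\|\hat P-P\|\le\varepsilon$, it is easy to recover $f$ itself. Take a unit vector $u$ in the range of $\hat P$. Let $\hat g$ be the piecewise linear function with the values $F(\sqrt{j/M}\,u)$ at the nodes $j/M$, $0\le j\le M$. Then $|f(x)-\hat g(x^T\hat Px)|\le HM^{-s}+2H\varepsilon+\delta$ on $B$.

### 3.2 Proof of Theorem 3.1

In Algorithm 1, earlier errors enter each step only quadratically. This is why no exponential constant arises.

**Lemma 3.2.** *Suppose that $|A-\lambda q|\le\lambda\zeta$ on $B$, where $\lambda>0$ and $0<\zeta\le1/(100N^5)$. Then Algorithm 1 evaluates $A$ at most $N+r(N+1)\le6D-1$ times and returns $R\in\mathcal P$ with $\|R-P\|\le24N^3\zeta$.*

*Proof.* The count follows from $(r+1)(N+1)\le3rN\le6D$. Let $Q=P$ if $k\le d$ and $Q=I-P$ otherwise, so that $Q$ has rank $r$. Since $\sum_iq(e_i)=k$,
$$|\phi(x)-x^TQx|\le\frac{(N+1)\zeta}{1-N\zeta}\le2N\zeta\qquad(x\in B).$$
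Hence $\|b-Qx\|\le\eta:=6N^{3/2}\zeta$ in every round. Put $\gamma=4N^{3/2}\eta=24N^3\zeta$. The bound on $\zeta$ gives $\gamma^2\le\eta$ and $2\gamma+3\eta\le1/(2N)$.

We show by induction that $y\ne0$ and $\|(I-Q)y\|\le4N\eta\|y\|$ in every round. If this holds in the preceding rounds, then $W$ is an orthogonal projection and
$$\|(I-Q)W\|^2\le r(4N\eta)^2\le\gamma^2/2.\tag{3.2}$$
At the start of a round $\operatorname{tr}(Q-W)\ge1$, so the chosen index satisfies $(Q-W)_{ii}\ge1/N-2\eta$. Therefore
$$\|Qx\|\ge e_i^TQx=(Q-W)_{ii}+e_i^T(I-Q)We_i\ge1/N-2\eta-\gamma.$$
Since $Wx=0$, we have $\|WQx\|=\|W(I-Q)x\|\le\gamma$. It follows that $\|y\|\ge\|Qx\|-\gamma-\eta\ge1/(2N)$. On the other hand,
$$(I-Q)(I-W)Qx=-(I-Q)W\cdot WQx,$$
so $\|(I-Q)y\|\le\gamma^2+\eta\le2\eta$. This completes the induction.

At the end $W$ has rank $r$, and (3.2) gives $\|W-Q\|^2=2\|(I-Q)W\|^2\le\gamma^2$. ∎

*Remark:* With exact values, Lemma 3.2 applies to $A(x)=f(hx)-f(0)$ with $\zeta=Hh^{2s-2}$, once $h$ is small enough. Thus $(r+1)(N+1)$ queries give the error $24HN^3h^{2s-2}$, which can be compared directly with the bound for ATPE.

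**Lemma 3.3.** *Let $\|P-R\|\le\varepsilon\le1/4$, and suppose that $0<\tau:=5H\varepsilon^s+\delta\le\varepsilon/4$. Then a plain correction has error at most $25\sqrt D\,\tau$. A block correction has error at most $100\,\tau\sqrt{r+D/\ell}$.*

*Proof.* Each point $x$ in (3.1) lies in $B$ and satisfies $x^TS(Z_P)x=1/2+t$, where $t$ is $z:=u^TPv$, $0$ or $\varepsilon$. In each case $|t|\le\varepsilon$, and Lemma 2.1(a) gives $|q(x)-1/2-t|\le\varepsilon^2$. With $\mu=g'(1/2)\ge1$, Taylor's formula yields
$$|F(x)-g(1/2)-\mu t|\le\mu\varepsilon^2+H(2\varepsilon)^s+\delta\le\mu\tau.$$
Thus $\hat z=\varepsilon(z+\theta_1)/(\varepsilon+\theta_2)$ with $|\theta_1|,|\theta_2|\le2\tau\le\varepsilon/2$, and
$$|\hat z-z|=\frac{|\varepsilon\theta_1-z\theta_2|}{\varepsilon+\theta_2}\le8\tau.$$
For a plain correction this gives $\|\hat Z-Z_P\|\le8\tau\sqrt D$.

For a block correction, let $w^*$ be the orthogonal projection of $Pv$ onto $X$. It fits the data on the net within $8\tau$, and hence so does $w$. Therefore $|\langle u,w-w^*\rangle|\le16\tau$ on the net, which implies $\|w-w^*\|\le32\tau$. There are at most $r+D/\ell$ blocks, so $\|\hat Z-Z_P\|\le32\tau\sqrt{r+D/\ell}$.

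Both claims now follow from Lemma 2.1(c) and $2\varepsilon^2\le\tau/5$. ∎

*Proof of the upper bound.* Put $\zeta=2H\delta^{1-1/s}$ and $\Gamma=(5HK)^{1/(s-1)}$. If $C_s$ is large enough, the assumption on $\delta$ gives
$$\zeta\le\frac1{100N^5},\qquad \Gamma\varepsilon_0\le\delta^{(s-1)/(2s)},\qquad 5H(K\delta)^s\le\delta.\tag{3.3}$$
In Step 1, with $\lambda=g'(0)h^2\ge h^2$, we have $|A-\lambda q|\le Hh^{2s}+2\delta\le\lambda\zeta$. Lemma 3.2 gives $\|R_0-P\|\le\varepsilon_0$ after at most $6D$ queries.

The recursion in Step 2 reads $\varepsilon_{j+1}=\max\{\Gamma^{-1}(\Gamma\varepsilon_j)^s,K\delta\}$. Since $K\delta\le\varepsilon_0\le1/\Gamma\le1/4$, this sequence is nonincreasing, and
$$\varepsilon_j=\max\{\Gamma^{-1}(\Gamma\varepsilon_0)^{s^j},K\delta\}.$$
By (3.3) and the choice of $T$, we get $\varepsilon_T=K\delta$. Moreover, $5H\varepsilon_j^s+\delta\le2\varepsilon_{j+1}/K\le\varepsilon_j/4$. So Lemma 3.3 applies in every step, and by induction $\|R_j-P\|\le\varepsilon_j$. Steps 1 and 2 use at most $6D+T(D+2)$ queries, and $T=2$ when $s=2$.

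In Step 3 we have $\tau\le2\delta$ by (3.3), so the final error is at most $200\,\delta\sqrt{r+D/\ell}$. If $C_s\ge16+6T$, the total number of queries is at most $(8+3T)D+5^\ell D\le n$. Finally, $\ell$ is at least an absolute multiple of $\log(8n/D)$. ∎

The factor $\sqrt{D/\log(8n/D)}$ is familiar from the geometry of intersections of slabs [6, 10], and the Gaussian argument below is the one used by Gluskin. It rests on Šidák's inequality [17]: the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

*Proof of the lower bound.* We use only $n\ge D$ and $8D\delta\le1$. Let $g(t)=t$, fix $R\in\mathcal P$, and answer every query $x$ by $x^TRx$. This determines queries $x_1,\dots,x_n$ and an output. The matrices $M_i=2U^Tx_ix_i^TV$ have rank and norm at most one. Call $Z$ *admissible* if
$$\|Z\|\le\delta\sqrt D\qquad\text{and}\qquad|\langle Z,M_i\rangle|\le\delta/2\quad\text{for all }i.$$
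For such a $Z$, Lemma 2.1 provides $P_\pm\in\mathcal P$ with $Z_{P_\pm}=\pm Z$ and
$$|x_i^T(P_\pm-R)x_i|\le|\langle Z,M_i\rangle|+4\|Z\|^2\le\delta.$$
Both projections are consistent with the answers. So the error is at least $\frac12\|P_+-P_-\|\ge\sqrt2\|Z\|$, and it suffices to exhibit two large admissible matrices.

The matrix with $r$ diagonal entries $\delta/2$ and zeros elsewhere has operator norm $\delta/2$. It is therefore admissible, and its norm is $\delta\sqrt r/2$.

Next, let $G\in\mathbb R^{k\times d}$ be standard Gaussian and $t=\sqrt{2\log(8n/D)}$. By Šidák's inequality,
$$\Pr\big(|\langle G,M_i\rangle|\le t\text{ for all }i\big)\ge(1-e^{-t^2/2})^n\ge e^{-D/4}.$$
Chernoff's bound gives $\Pr(\|G\|^2\le D/4)\le(e^{3/4}/4)^{D/2}<e^{-D/4}$. Hence some $G$ satisfies all $n$ inequalities and has $\|G\|>\sqrt D/2$. Its multiple of norm $\delta\sqrt D/(4t)$ is admissible. ∎

## 4 The Minimal Number of Exact Queries

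We now take $\delta=0$ and ask, as for ATPE, which fixed number of queries permits arbitrary accuracy. A randomized algorithm is a jointly Borel family of deterministic algorithms, indexed by a random seed.

**Theorem 4.1.** *(a) For every $\varepsilon>0$ there is a deterministic algorithm with $D+3$ queries such that $\|\hat P-P\|\le\varepsilon$ for all $P\in\mathcal P$ and $g\in\mathcal G(s,H)$.*

*(b) For every $\gamma>0$ there is $\varepsilon_0=\varepsilon_0(N,d,\gamma)>0$ with the following property. For every randomized algorithm with $D+1$ queries, there are $P\in\mathcal P$ and an affine $g\in\mathcal G(s,H)$ such that $\Pr(\|\hat P-P\|\le\varepsilon_0)\le\gamma$.*

Part (a) concerns the number of queries only; we claim no efficiency or stability for this algorithm. Part (b) does not follow from counting parameters, because $\lceil\log_2m\rceil+1$ adaptive continuous measurements approximate a vector in $\mathbb R^m$ arbitrarily well [13]. We have to use that our measurements have bounded degree.

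A semialgebraic set has *complexity at most $\kappa$* if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. The complexity of a function is that of its graph. We use three standard facts [2, 4].

- A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity, uniformly in all real parameters.
- A semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds, and its boundary is a null set.
- A semialgebraic function on an open set is $C^1$ outside a relatively closed null set.

### 4.1 Adaptive Projection Retrieval

The first lemma is an adaptive and perturbed version of the dimension argument in [5, 16].

**Lemma 4.2.** *Let $\mathcal K\ne\emptyset$ be a compact semialgebraic set of symmetric matrices with $\dim\mathcal K\le m$, and let $\varepsilon>0$. There are $\xi>0$ and a procedure which, for every $X\in\mathcal K$, finds $\hat X\in\mathcal K$ with $\|\hat X-X\|\le\varepsilon$. It uses at most $m+1$ adaptively chosen values $x^TXx$, $x\in B$, each known within $\xi$.*

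*Proof.* A nonzero quadratic form vanishes only on a null set. So for finitely many pairs of distinct symmetric matrices, there is $x\in B$ such that $\psi(X)=x^TXx$ separates each pair. This settles the case $m=0$, where $\mathcal K$ is finite.

For $m\ge1$, decompose $\mathcal K$ into connected analytic manifolds, and choose $x$ such that $\psi$ is nonconstant on each piece of dimension $m$. By analyticity, every fiber $\mathcal K_y=\mathcal K\cap\psi^{-1}(y)$ has dimension at most $m-1$. For $y\in\psi(\mathcal K)$, let $\xi_y\le\varepsilon$ be a tolerance given by induction for $\mathcal K_y$ and the accuracy $\varepsilon/2$. By compactness there is $\rho_y>0$ such that
$$X\in\mathcal K,\quad|\psi(X)-y|\le3\rho_y\quad\Longrightarrow\quad\operatorname{dist}(X,\mathcal K_y)\le\xi_y/2.$$
Cover $\psi(\mathcal K)$ by finitely many intervals $(y-\rho_y,y+\rho_y)$. Let $\xi$ be the least of the corresponding numbers $\rho_y$ and $\xi_y/2$.

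The procedure queries $x$ and picks one of these centers $y$ within $2\rho_y$ of the answer. Then some $X'\in\mathcal K_y$ has $\|X-X'\|\le\xi_y/2$. All further answers are accurate within $\xi_y$ for $X'$. Hence the procedure for $\mathcal K_y$ returns a matrix within $\varepsilon/2+\xi_y/2\le\varepsilon$ of $X$. ∎

### 4.2 Adaptive Measurements of Bounded Complexity

**Lemma 4.3.** *If $\Omega\subset(0,1)^m$ has complexity at most $\kappa$, then the set of $z\in\Omega$ with $z+[-\rho,\rho]^m\not\subset\Omega$ has volume at most $C(m,\kappa)\rho$.*

*Proof.* Put $\Omega^0=\Omega$ and $\Omega^j=\{z:z+[-\rho,\rho]e_j\subset\Omega^{j-1}\}$. These sets have bounded complexity, so every line meets them in a bounded number of intervals. By Fubini's theorem, each of the $m$ steps removes volume $O(\rho)$. ∎

**Lemma 4.4.** *For all $m,\kappa\ge1$ and $\gamma>0$ there is $\sigma>0$ with the following property. Let a deterministic strategy adaptively evaluate $m-1$ semialgebraic functions of complexity at most $\kappa$ at an unknown point of $(0,1)^m$. Then every Borel set $E\subset(0,1)^m$ of volume at least $\gamma$ contains two points at distance at least $\sigma$ which produce the same answers.*

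*Proof.* We use induction on $m$. For $m=1$, take $\sigma=\gamma/2$. Let $m\ge2$, and let $p$ be the first function evaluated. We look for a level set of $p$ that meets $E$ in a large set. All constants below depend only on $m,\kappa,\gamma$.

*Step 1: Localization.* Let $\Omega_0$ be the set of points near which $p$ is constant. For $1\le i\le m$, let $\Omega_i$ be the set of points near which $p$ is $C^1$ and $2|\partial_ip|>\max_j|\partial_jp|$. These sets have bounded complexity and cover the cube up to a null set.

Divide the cube into $M^m$ congruent open subcubes. By Lemma 4.3, for a large constant $M$, the subcubes not contained in a single $\Omega_i$ have total volume at most $\gamma/2$. So $E$ has relative volume at least $\gamma/2$ in one of the other subcubes. We rescale this subcube to $(0,1)^m$, which costs a factor $M$ in $\sigma$.

If $p$ is constant there, we replace it by the last coordinate and let the strategy ignore this additional information. After permuting coordinates and possibly changing the sign of $p$, we may thus assume
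$$\operatorname{vol}E\ge\gamma/2,\qquad\partial_mp>0,\qquad|\partial_jp|\le2\,\partial_mp\quad\text{on }(0,1)^m.\tag{4.1}$$

*Step 2: A large slice.* Write $z=(z',z_m)$. The map $z\mapsto(z',p(z))$ is a $C^1$ diffeomorphism onto an open set $O$. Denote its inverse by $(z',t)\mapsto(z',h(z',t))$. Put
$$O_t=\{z':(z',t)\in O\},\qquad J=\partial_th>0,\qquad w(t)=\int_{O_t}J(z',t)\,dz'.$$
Then $\int w(t)\,dt=1$. Let $E_t=\{z'\in O_t:(z',h(z',t))\in E\}$.

Fix $\rho>0$. Call a point $z$, with $t=p(z)$, *good* if $O_t$ contains a closed axis-parallel cube of side $\rho$ on which $J(\cdot,t)\ge J(z',t)$. At a good point, $J(z',t)\le\rho^{1-m}w(t)$. By change of variables, the good points of $E$ have volume at most
$$\int\rho^{1-m}w(t)\operatorname{vol}_{m-1}(E_t)\,dt\le\rho^{1-m}\sup_t\operatorname{vol}_{m-1}(E_t).$$

We claim that every cube $z+[-m\rho,m\rho]^m\subset(0,1)^m$ contains a good point. Let $t=p(z)$ and $\Delta=z'+[-\rho/2,\rho/2]^{m-1}$. For $y'\in\Delta$, integrating (4.1) along segments gives
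$$p(y',z_m-m\rho)<t<p(y',z_m+m\rho).$$
So $\Delta\subset O_t$, and the graph of $h(\cdot,t)$ over $\Delta$ lies in the given cube. A point of this graph at which $J(\cdot,t)$ is smallest is good, which proves the claim.

The set of points that are not good has bounded complexity, uniformly in $\rho$. By the claim and Lemma 4.3, its volume is at most $C'\rho$. Taking $\rho=\gamma/(4C')$, we find $t$ with $\operatorname{vol}_{m-1}(E_t)\ge\gamma\rho^{m-1}/8$.

*Step 3: Induction.* After the answer $t$, the strategy evaluates $m-2$ further functions. Compose them with $z'\mapsto(z',h(z',t))$ and extend them by zero outside $O_t$. This gives a strategy of bounded complexity on $(0,1)^{m-1}$. Apply the induction hypothesis to $E_t$, and lift the two resulting points to the level set $\{p=t\}$. Lifting does not decrease their distance. ∎

### 4.3 Proof of Theorem 4.1

(a) The set $\mathcal K=\{\lambda P:1\le\lambda\le H,\ P\in\mathcal P\}$ is compact, semialgebraic and of dimension $D+1$. For $X=g'(0)P\in\mathcal K$ and $x\in B$,
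$$\big|h^{-2}\big(f(hx)-f(0)\big)-x^TXx\big|\le Hh^{2s-2}.$$
For small $h$ this is below the tolerance of Lemma 4.2. So the query $f(0)$ and $D+2$ further queries determine $X$ to any prescribed accuracy. Finally, $P=kX/\operatorname{tr}X$ is a uniformly continuous function of $X\in\mathcal K$.

(b) To $(a,b,Y)\in(0,1)^{D+2}$, with $Y\in(0,1)^{k\times d}$, assign
$$g(t)=a+(1+b)t,\qquad L=\{(v,Yv):v\in\mathbb R^d\}.$$
Write $P(Y)$ for the projection onto $L^\perp$. Each value $f(x)$ is a rational function of $(a,b,Y)$ whose degree is bounded in terms of $N$. By Fubini's theorem it suffices to show the following: for every deterministic Borel algorithm, the set $E$ of parameters with error at most $\varepsilon_0$ has volume at most $\gamma$.

We first exclude degenerate second queries. Let $M$ be symmetric with $\|M\|=1$. If the rational function $\langle M,P(Y)\rangle$ vanished identically, then $\langle M,P\rangle=0$ on all of $\mathcal P$ by density. Any $k$ eigenvalues of $M$ would then sum to zero, which forces $M=0$. So this function has a null zero set. By compactness of the set of such $M$ and dominated convergence, there is $\theta=\theta(N,d,\gamma)>0$ with
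$$\operatorname{vol}\{Y\in(0,1)^{k\times d}:|\langle M,P(Y)\rangle|\le\theta\}\le\gamma/6\qquad\text{for all such }M.$$

Let $x_1,x_2$ be the first two queries and $y_1\in(0,3)$ the first answer. Since $f$ is even, we may assume $x_2\ne\pm x_1$. Let $M(y_1)$ be the matrix $x_2x_2^T-x_1x_1^T$, normalized to norm one. The substitution $(a,b,Y)\mapsto(y_1,b,Y)$ preserves volume. Hence the set $E'$ of parameters with $|\langle M(y_1),P(Y)\rangle|\le\theta$ has volume at most $\gamma/2$.

Suppose that $\operatorname{vol}E>\gamma$. By Lemma 4.4, the set $E\setminus E'$ contains points $(a,b,Y)$ and $(a',b',Y')$ that produce the same answers and have distance at least $\sigma=\sigma(N,d,\gamma)$. They produce the same output, so $\|P(Y)-P(Y')\|\le2\varepsilon_0$. Subtracting the first answer from the second gives
$$(1+b)\langle M(y_1),P(Y)\rangle=(1+b')\langle M(y_1),P(Y')\rangle,$$
and so $|b-b'|\le4\varepsilon_0/\theta$. The first answer then gives $|a-a'|\le4\varepsilon_0/\theta+4\varepsilon_0$. The map $Y\mapsto P(Y)$ is continuous and injective on $[0,1]^{k\times d}$, so its inverse is uniformly continuous. For small $\varepsilon_0=\varepsilon_0(N,d,\gamma)$, the two points are therefore closer than $\sigma$, a contradiction. ∎

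*Remark:* For $d=N-1$ the minimal number is exactly $D+2=N+1$. In this case $X=ww^T$. Measure the quadratic form at $e_1,e_2,\dots$ until the value $w_i^2$ first exceeds a small threshold, and replace the earlier coordinates by zero. For each $j>i$, one measurement at $(e_i+\eta e_j)/2$ approximates $w_iw_j$ through a difference quotient. Choosing the threshold, then $\eta$, then $h$ small gives any accuracy.

## 5 A Ranking Algorithm for Monotone Profiles

Without smoothness, neither divided differences nor (3.1) are available. We will use only the implication
$$q(x)>q(x')+2\delta\quad\Longrightarrow\quad F(x)>F(x').\tag{5.1}$$
For $\delta=0$ it holds for every strictly increasing $g$. For $\delta>0$ it holds whenever $g(t)-g(t')\ge t-t'$ for $t>t'$.

### 5.1 The Algorithm

One new value can be compared with many stored values at no further cost. That full rankings can give superlinear convergence was observed in optimization by Teytaud and Gelly [18], and our lower bound adapts their counting argument.

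A *ruler* with parameters $(\omega,m)$ consists of the nodes $t_j=-\omega+j\omega/m$, $0\le j\le2m$, and of queried points $p_1,\dots,p_{2m-1}$, its *marks*. The *reading* of a further query $x$ is
$$\hat t=(t_i+t_{i+1})/2,\qquad i=\#\{j:F(p_j)<F(x)\}.$$
We will magnify the remaining uncertainty in each entry of $Z_P$ to the width of the ruler. Then one ruler serves for all entries and for many digits of each. Below, $\nu=n/D$ and $C_1$ is a large absolute constant.

> **Algorithm 3: ARC – Approximation by Ranking and Correction.**
>
> 1. Put $m=\lceil n/\log^2\nu\rceil$ and $\Lambda=(1-C_1/\log\nu)\,\nu\log m$. Let $T\ge0$ be the least integer with $2^{-T}\Lambda\le\log K$. Put $\varepsilon_j=\max\{K^{-1}\exp(-2^{j-T}\Lambda),K\delta\}$.
> 2. Compute $R_0$ as in Lemma 5.3.
> 3. For $j=0,\dots,T-1$, compute $R_{j+1}$ from $(R_j,\varepsilon_j)$ as in Lemma 5.4. Return $R_T$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. If $\nu=n/D\ge C$ and the answers satisfy (5.1) with $0\le\delta\le(20N)^{-7}$, then ARC uses at most $n$ queries and*
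$$\|\hat P-P\|\le\max\big\{n^{-(1-\beta)n/D},\ 50\sqrt D\,\delta\big\},\qquad\beta=C\,\frac{\log\log\nu}{\log\nu}.$$
*Conversely, every deterministic algorithm with $n$ exact queries has worst-case error at least $\frac12n^{-n/D}$ over strictly increasing profiles, even if it uses the numerical values.*

### 5.2 Proof of Theorem 5.1

**Lemma 5.2.** *Let $|t|\le\omega$ and $\tau\ge0$. Suppose that $t>t_j+\tau$ implies $F(x)>F(p_j)$, and that $t<t_j-\tau$ implies $F(x)<F(p_j)$. Then $|\hat t-t|\le\omega/(2m)+\tau$.*

*Proof.* If $i\ge1$, some $j\ge i$ has $F(p_j)<F(x)$, so $t\ge t_i-\tau$. If $i\le2m-2$, some $j\le i+1$ has $F(p_j)\ge F(x)$, so $t\le t_{i+1}+\tau$. In the remaining cases these inequalities follow from $|t|\le\omega$. ∎

As in [14], the first estimate uses the largest diagonal entry of $P$ as a unit of measurement.

**Lemma 5.3.** *With at most $314D$ queries one can find $R_0\in\mathcal P$ with $\|R_0-P\|\le K^{-2}$.*

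*Proof.* Query $e_1,\dots,e_N$, and let $e_*$ have the largest answer. By (5.1), $q_*:=q(e_*)\ge1/N-2\delta\ge1/(2N)$. Put $\omega_l=(10N)^{-l}$. For $l=0,\dots,5$, build a ruler with parameters $(\omega_l,10N)$ and marks $\frac13\exp(t_j/2)\,e_*$.

For $x\in B$, let $x_\pm=e_*\pm x/(4\sqrt N)$. Then $\sqrt{q(x_\pm)/q_*}$ differs from $1$ by at most $\sqrt2/4$. Hence $\xi_\pm=\log(q(x_\pm)/q_*)$ lies in $[-1,1]$.

Suppose that $c\in[-1,1]$ satisfies $|\xi_\pm-c|\le\omega_l$, as $c=0$ does for $l=0$. Query $\frac13\exp(-c/2)\,x_\pm\in B$. At this point $q$ equals $q_*\exp(t)/9$ with $t=\xi_\pm-c$, and at the marks it equals $q_*\exp(t_j)/9$. This function of $t$ has derivative at least $1/(50N)$ on $[-1,1]$. So Lemma 5.2 applies to ruler $l$ with $\tau=100N\delta\le\omega_6/2$. Thus $c+\hat t$, truncated to $[-1,1]$, is within $\omega_{l+1}$ of $\xi_\pm$.

In this way twelve queries give $c_\pm\in[-1,1]$ within $\omega_6$ of $\xi_\pm$. Since $q(x_+)+q(x_-)-2q_*=q(x)/(8N)$, the number $A(x)=8N(\exp c_++\exp c_--2)$ satisfies
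$$|A(x)-q(x)/q_*|\le44N\omega_6\le\zeta:=5\cdot10^{-5}N^{-5}.$$
Lemma 3.2 with $\lambda=1/q_*\ge1$ gives the error $24N^3\zeta\le(25N)^{-2}\le K^{-2}$. The number of queries is at most $N+120N+72D\le314D$. ∎

**Lemma 5.4.** *Let $0<\varepsilon\le1/4$, $\|P-R\|\le\varepsilon$ and $m\ge2$. With at most $2m+D\lceil\log_m(1/\varepsilon)\rceil$ queries one can find $R'\in\mathcal P$ with $\|R'-P\|\le25\sqrt D\,(\varepsilon^2+\delta)$.*

*Proof.* Put $\tau=2\varepsilon^2+2\delta\le1/4$ and $\omega=\min\{2m\tau,1/2\}$. Build one ruler with parameters $(\omega,m)$ and marks $p_j=\sqrt{1/2+t_j}\,u_1$, where $u_1$ is a unit vector in the range of $R$. By Lemma 2.1(a), $|q(p_j)-1/2-t_j|\le\varepsilon^2$.

Consider an entry $z=u^TPv$ of $Z_P$. We maintain $c\in[-1/2,1/2]$ and $w\le1$ with $|z-c|\le w$, starting from $c=0$ and $w=\varepsilon$. Query
$$x=b\,u+\frac a{2b}\,v,\qquad\text{where }a=\min\Big\{\frac12,\frac{2m\tau}w\Big\},\quad b=\sqrt{\frac12-ac}.$$
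Since $1/4\le b^2\le3/4$, we have $x\in B$. Moreover $x^TS(Z_P)x=1/2+t$ with $t=a(z-c)$ and $|t|\le\omega$. Hence $|q(x)-1/2-t|\le\varepsilon^2$, and (5.1) and Lemma 5.2 give $|\hat t-t|\le2\tau$.

Replace $c$ by $c+\hat t/a$, truncated to $[-1/2,1/2]$, and replace $w$ by $2\tau/a=\max\{4\tau,w/m\}$. After $\lceil\log_m(1/\varepsilon)\rceil$ queries we have $w=4\tau$. Doing this for all $D$ entries gives $\|\hat Z-Z_P\|\le4\tau\sqrt D$, and Lemma 2.1(c) proves the claim. ∎

*Proof of the upper bound.* We have $\varepsilon_0\ge K^{-2}$ and $K^2\delta\le1$. The latter gives $\varepsilon_j\le1/K$ and $\frac K2(\varepsilon_j^2+\delta)\le\varepsilon_{j+1}$. By Lemmas 5.3 and 5.4, $\|R_j-P\|\le\varepsilon_j$ for all $j$. In particular, the final error is at most $\max\{e^{-\Lambda},K\delta\}$. Since $n\ge\nu$,
$$\log m\ge\log n-2\log\log\nu\ge\Big(1-\frac{2\log\log\nu}{\log\nu}\Big)\log n,$$
which gives the asserted error bound.

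It remains to count the queries. For large $\nu$ we have $50D\le m\le2n/\log^2\nu\le n$, and in particular $m\ge K$. Also $\log n\le(\log\nu+2)\log K$. Hence $\Lambda/\log K\le\nu(\log\nu+2)$, and $T=O(\log\nu)$. Since $\sum_{j<T}\log(1/\varepsilon_j)\le\Lambda+T\log K$, the number of queries is at most
$$314D+T(2m+2D)+\frac{D\Lambda}{\log m}\le O\Big(\frac n{\log\nu}\Big)+\Big(1-\frac{C_1}{\log\nu}\Big)n.$$
The implied constant is absolute and independent of $C_1$. So the total is at most $n$ if $C_1$ is large enough. ∎

*Proof of the lower bound.* Fix an algorithm. For each $P$ we construct a profile during the run. Keep a table of pairs (argument, value), initially $(-1,0)$ and $(2,2^{n+2})$. If $q(x_i)$ is already an argument in the table, answer with its value. Otherwise answer with the mean of the values at the two neighboring arguments, and record the new pair.

After $n$ steps all values are multiples of $4$ and increase strictly with the argument. Piecewise linear interpolation therefore gives a profile of slope at least $1$ for which every answer is exact.

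Given the earlier answers, the $i$-th answer has at most $2i-1$ possible values. As $P$ varies, at most $1\cdot3\cdots(2n-1)\le n^n$ outputs occur. If the worst-case error is $\varepsilon$, then $n^n$ balls of radius $\varepsilon$ cover $\mathcal P$. By Lemma 2.1(a) and (b), $n^n$ balls of radius $\varepsilon$ also cover the ball of radius $1/2$ in $\mathbb R^{k\times d}$. Comparing volumes gives $n^n\varepsilon^D\ge2^{-D}$. ∎
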